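# Comparing Norms in $k$-Hyperplane Clustering via Nested Feasible Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coniglio (2026, Theorem 1) showed that a two-sided inequality between a $p$-norm and a $q$-norm yields a two-sided inequality between the optimal values of the corresponding, suitably scaled, $k$-hyperplane clustering problems. We prove this theorem, with the same constants, from a single chain of inclusions between feasible regions. The proof uses neither point-to-hyperplane distances nor any property of optimal solutions. The same argument gives the factor $2/(n+\sqrt n)$ for the multi-norm relaxation of the Euclidean problem in $\mathbb R^n$, and this factor is attained when $k=1$.

## A Problem Statement and Previous Works

Let $a_1,\dots,a_m\in\mathbb R^n$ be the data points and let $k\ge1$. For $z=(w_j,b_j)_{j\in[k]}\in(\mathbb R^n\times\mathbb R)^k$, put

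$$f(z):=\sum_{i=1}^m\min_{j\in[k]}(a_i^\top w_j-b_j)^2 .$$

Given $p\in[1,\infty]$ and $c>0$, the problem $k\text{-HC}_{(p,c)}$ has feasible region and optimal value

$$F(p,c):=\{z:\|w_j\|_{p'}\ge c\ \text{ for all } j\in[k]\},\qquad \mathrm{OPT}(k\text{-HC}_{(p,c)}):=\inf_{z\in F(p,c)}f(z).$$

Here $\frac1p+\frac1{p'}=1$, so that $\|\cdot\|_{p'}$ is the dual norm of $\|\cdot\|_p$:

$$\|w\|_{p'}=\max_{x\ne0}\frac{w^\top x}{\|x\|_p}.\tag{1}$$

Identity (1) is Hölder's inequality with its equality case. It is the only outside fact used to prove Theorem 1.

This is the problem that Coniglio (2026) works with in the proof of his Lemma 1. We write $b_j$ for his offsets $\gamma_j$. All numbered references to that paper are to the appendix of its anonymous version.

**The earlier proof.** Coniglio argues through distances. The distance formula of Mangasarian (1999), together with an argument that the norm constraints are tight at an optimum, identifies the optimal value with a minimum sum of squared distances. The norm inequality is then carried to distances, to their squared minima over the hyperplanes, to the sum over the points, and to the optimum. Three applications of a scaling lemma finish the proof.

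The proof below keeps the objective fixed and compares only the constraints. Of the steps just listed, one scaling remains, and it is immediate from the definitions.

**Credit.** Theorem 1, Corollary 1 and the use of quadratic scaling are Coniglio's. So is the view of a change of norm as a relaxation, which already appears in the title of Coniglio (2011). That duality reverses inequalities between norms is classical (Rockafellar, 1970, §§14–15). Related approximations were used by Dhyani and Liberti (2008) for bottleneck hyperplane clustering and by Blanco, Puerto and Salmerón (2015) for fitting one hyperplane.

The simplification here is to obtain both bounds from the feasible regions alone. I know of no earlier proof of the theorem in this form, but I have not seen the text of Coniglio (2011) or the full proceedings version of Coniglio (2026).

## B The main theorem and its proof

**Theorem 1.** *Let $p,q\in[1,\infty]$ and $c>0$. If $\alpha,\beta,\gamma>0$ satisfy*

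$$\alpha\|x\|_p\le\beta\|x\|_q\le\gamma\|x\|_p\qquad\forall x\in\mathbb R^n,\tag{2}$$

*then, for every $k$ and every set of data points,*

$$\frac{\alpha^2}{\gamma^2}\,\mathrm{OPT}(k\text{-HC}_{(p,c)})\le\mathrm{OPT}\big(k\text{-HC}_{(q,\,c\beta/\gamma)}\big)\le\mathrm{OPT}(k\text{-HC}_{(p,c)}).\tag{3}$$

*Proof.* By (1), a constraint $\|w\|_{p'}\ge c$ says exactly that $w^\top x\ge c\|x\|_p$ for some $x\neq0$. By (2), the same $x$ then satisfies each weaker inequality in the chain

$$w^\top x\ \ge\ c\|x\|_p\ \ge\ \frac{c\beta}{\gamma}\|x\|_q\ \ge\ \frac{c\alpha}{\gamma}\|x\|_p ,$$

whose last two inequalities hold for every $x$. Thus a vector $x$ certifying the constraint for $(p,c)$ certifies it for $(q,c\beta/\gamma)$, and one certifying it for $(q,c\beta/\gamma)$ certifies it for $(p,c\alpha/\gamma)$. Applying this to each $w_j$ gives

$$F(p,c)\ \subseteq\ F\Big(q,\frac{c\beta}{\gamma}\Big)\ \subseteq\ F\Big(p,\frac{c\alpha}{\gamma}\Big)\ =\ \frac\alpha\gamma\,F(p,c).$$

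Take the infimum of $f$ over these sets. Since $f(tz)=t^2f(z)$, the result is (3). □

This is the whole proof, and it covers all $p,q\in\mathbb N\cup\{\infty\}$ of the original statement. It applies verbatim to any two norms on $\mathbb R^n$, with (1) as the definition of the dual norm.

**Corollary 1.** *For $(q,s)=(\infty,1)$ and for $(q,s)=(1,\frac1{\sqrt n})$,*

$$\frac1n\,\mathrm{OPT}(k\text{-HC}_{(2,1)})\le\mathrm{OPT}(k\text{-HC}_{(q,s)})\le\mathrm{OPT}(k\text{-HC}_{(2,1)}).$$

*Proof.* We have $\|x\|_\infty^2\le\|x\|_2^2\le n\|x\|_\infty^2$ and $\|x\|_2^2\le\|x\|_1^2\le n\|x\|_2^2$, the last inequality by Cauchy–Schwarz. So in both cases (2) holds with $p=2$ and $(\alpha,\beta,\gamma)=(\frac1{\sqrt n},s,1)$. Apply Theorem 1 with $c=1$. □

## C The multi-norm factor and tightness for one hyperplane

Section B does not depend on this section. Let $e$ be the all-ones vector and $e_1,\dots,e_n$ the canonical vectors of $\mathbb R^n$.

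Following Coniglio (2026, Lemma 2), let $k\text{-HC}_{(\mathrm{multi},1)}$ be the problem of minimizing $f$ subject to $\min\{\|w_j\|_1,\sqrt n\|w_j\|_\infty\}\ge1$ for all $j\in[k]$. Its feasible region is

$$F_{\mathrm{multi}}:=F(\infty,1)\cap F\big(1,\tfrac1{\sqrt n}\big).$$

A minimum of two norms need not be a norm, so Theorem 1 does not apply directly. Nesting the feasible regions still works.

**Proposition 1.** *For every $k$ and every set of data points,*

$$\frac{2}{n+\sqrt n}\,\mathrm{OPT}(k\text{-HC}_{(2,1)})\le\mathrm{OPT}(k\text{-HC}_{(\mathrm{multi},1)})\le\mathrm{OPT}(k\text{-HC}_{(2,1)}).$$

*Proof.* Put $\rho:=\sqrt{2/(n+\sqrt n)}$ and $v:=e+\sqrt n\,e_1$. Then $\|v\|_2^2=2(n+\sqrt n)$, that is, $\|v\|_2=2/\rho$.

Suppose that $\|w\|_1\ge1$ and $\sqrt n\|w\|_\infty\ge1$. Sign changes and permutations of the coordinates preserve all the norms involved, so we may assume that $w\ge0$ and that its first coordinate is the largest. Then

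$$2\le\|w\|_1+\sqrt n\|w\|_\infty=v^\top w\le\frac2\rho\|w\|_2 ,$$

so $\|w\|_2\ge\rho$. Conversely, $\|w\|_2\ge1$ implies both $\|w\|_1\ge1$ and $\sqrt n\|w\|_\infty\ge1$. Therefore

$$F(2,1)\subseteq F_{\mathrm{multi}}\subseteq F(2,\rho)=\rho\,F(2,1).$$

Taking the infimum of $f$ over these sets gives the claim. □

**Proposition 2.** *For $k=1$ and every $n$, the $2n$ data points $\pm e_1,\dots,\pm e_n$ attain the lower bounds of Corollary 1 and Proposition 1, with positive optimal values.*

*Proof.* For these points $f(w,b)=2\|w\|_2^2+2nb^2$, so $\mathrm{OPT}(1\text{-HC}_{(2,1)})=2$. Take $b=0$.

- The vector $w=e/n$ has $\|w\|_1=1$ and value $2/n$.
- The vector $w=e_1/\sqrt n$ has $\|w\|_\infty=1/\sqrt n$ and value $2/n$.
- The vector $w=(e+\sqrt n\,e_1)/(n+\sqrt n)$ has $\|w\|_1=\sqrt n\|w\|_\infty=1$ and value $4/(n+\sqrt n)$.

Each is feasible for the respective problem and meets its lower bound. □

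**Remark.** In the version cited here, Corollary 2 of Coniglio (2026) states the multi-norm factor as

$$\Big(1+\frac{(\sqrt n-1)^2}{n-1}\Big)^{-1}=\frac{\sqrt n+1}{2\sqrt n}.$$

This exceeds $2/(n+\sqrt n)$ for every $n\ge2$. By Proposition 2, it therefore fails for the constraint defined above, and Proposition 1 replaces it. His Theorem 1 and Corollary 1 are unaffected.
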